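\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\PSL}{\mathrm{PSL}}
\newcommand{\PGL}{\mathrm{PGL}}
\newcommand{\AGL}{\mathrm{AGL}}
\newcommand{\PGaL}{\mathrm{P\Gamma L}}
\DeclareMathOperator{\ReLU}{ReLU}

\begin{document}

\title{Hidden Permutation Symmetry of Group-Invariant Barron Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
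\maketitle

\begin{abstract}
We ask whether invariance under a small group can force a Barron function to be nearly invariant under a much larger one, and we show that it can. Let $d=q+1$ with $q$ a prime power, and let $\PSL_2(q)$, a group of fewer than $d^3$ permutations, act on the coordinates of $[-1,1]^d$. For every Lipschitz activation, each invariant Barron function of norm one is uniformly within $O(1/\log\log d)$ of a function invariant under all $d!$ permutations. Equivalently, averaging a shallow network over this group reproduces its full symmetrization, uniformly in the input, the width and the norm-bounded parameters. The proof rests on a de Finetti theorem for projective linear groups, which we obtain by showing that homogeneous functions of mean zero over large finite fields are Gowers uniform of every order. We also show that solvable, imprimitive and affine groups never have this property, and that among triply transitive groups it fails exactly for $\AGL_n(2)$.
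\end{abstract}

\section{Introduction}

Barron spaces describe the functions that two-layer networks represent with bounded weights. Their approximation and estimation rates depend only mildly on the dimension \cite{barron,emw}, which makes them a convenient setting for studying what a structural assumption does to a high-dimensional model.

One such assumption is invariance under a finite group $G$. Yang and Zhu \cite{yz} impose it by averaging every neuron over $G$. They obtain a group-dependent factor $\delta_{G,\Gamma,\sigma}\le1$ in the approximation rate, at no cost in Rademacher complexity. The largest group among their examples is the symmetric group $S_d$, for which one averaged neuron has $d!$ terms. This suggests a question about the invariant Barron class itself. \emph{Can a subgroup of $S_d$ of polynomial order have essentially the same averaged neurons, and hence the same invariant Barron ball, as $S_d$?}

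Earlier work gives reasons to expect a negative answer. Averaged shallow networks are dense in the continuous $G$-invariant functions \cite{yarotsky}, so without a norm bound they separate all $G$-orbits. For kernel methods in fixed dimension, a finite group multiplies the effective sample size by its order \cite{bvb,tj}. The closest positive result we know is that of Maron et al.\ \cite{maron}: networks with equivariant layers of bounded tensor order cannot distinguish the alternating group $A_d$ from $S_d$. That argument uses high transitivity, and for $d\ge25$ no other proper subgroup is even $4$-transitive. In another direction, averaging over $O(\log|G|)$ random elements of $G$ enforces approximate invariance in $L^2$ \cite{tw}; see also \cite{twj}. Such elements typically generate $A_d$ or $S_d$ when $G=S_d$, so this does not constrain functions that are invariant under a small subgroup.

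In this paper, we answer the question affirmatively. We measure the \emph{symmetry defect} $\Delta_\sigma(G)$, the largest uniform distance between a $G$-invariant Barron function of norm at most one and its symmetrization over $S_d$. Our main result (Theorem~\ref{thm:main}) is
\[
\Delta_\sigma\bigl(\PSL_n(q)\bigr)\le \frac{C L_\sigma}{\log\log q},\qquad n\ge2,
\]
for the action on the $d=(q^n-1)/(q-1)$ points of projective space. For $n=2$, a group element is determined by the images of three points. We prove nevertheless that, for each fixed $k$, the images of \emph{any} $k$ distinct points look independent to every product of bounded functions (Theorem~\ref{thm:mix}). This extends the conclusion of the finite de Finetti theorem of Diaconis and Freedman \cite{df}, with a weaker error term, from $S_d$ to a group of order less than $d^3$. As an application, the generalization bound for a network averaged over the small group holds simultaneously for all reorderings of the test input (Corollary~\ref{cor:gen}).

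Finally, we show that the phenomenon is exceptional. The defect is bounded below for all solvable, imprimitive and affine groups (Proposition~\ref{prop:obs}), and we determine which triply transitive groups have vanishing defect (Theorem~\ref{thm:class}). Our rate is too slow to have practical consequences, and we do not claim that it is optimal. The result is a structural statement about Barron functions in high dimension.

\section{Hidden symmetry of group-invariant Barron functions}

\subsection{Background and motivation}

We first fix the setting. Let $\Omega=[-1,1]^d$ and $[d]=\{1,\dots,d\}$. A subgroup $G\le S_d$ acts on $\Omega$ by $(gx)_i=x_{g^{-1}i}$. For a variable ranging over a finite set, $\E$ denotes the uniform average. We write
\[
\cG f(x)=\E_{g\in G}f(gx),\qquad \cS f(x)=\E_{\tau\in S_d}f(\tau x).
\]
The activation $\sigma:\R\to\R$ is Lipschitz with constant $L_\sigma$, and $\sigma_{w,b}(x)=\sigma(w\cdot x+b)$. Logarithms are natural.

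\begin{definition}[Barron space \cite{emw,yz}]
For $f:\Omega\to\R$, let
\[
\|f\|_\cB=\inf_\rho\Bigl(\E_{(a,w,b)\sim\rho}\,a^2(\|w\|_1+|b|+1)^2\Bigr)^{1/2},
\]
where $\rho$ ranges over the probability measures with $f=\E_\rho[a\,\sigma_{w,b}]$ on $\Omega$. The functions of finite norm form $\cB$, and the $G$-invariant ones form $\cB^G$.
\end{definition}

In \cite{yz}, $\rho$ may be restricted to a family $\Gamma$. The resulting norm $\|\cdot\|_{\cB_\Gamma}$ is at least $\|\cdot\|_\cB$, so our upper bounds apply to every $\Gamma$.

\begin{definition}[Symmetry defect]
We set
\[
\Delta_\sigma(G)=\sup\bigl\{\|f-\cS f\|_\infty:\ f\in\cB^G,\ \|f\|_\cB\le1\bigr\},\qquad \Delta(G)=\Delta_{\ReLU}(G).
\]
\end{definition}

Every $f\in\cB^G$ therefore satisfies
\begin{equation}\label{eq:shuffle}
|f(\tau x)-f(x)|\le2\Delta_\sigma(G)\|f\|_\cB\qquad\text{for all }x\in\Omega,\ \tau\in S_d.
\end{equation}
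The defect is also the error made when $G$ replaces $S_d$ in an averaged network.

\begin{lemma}\label{lem:neuron}
We have
\begin{equation}\label{eq:neuron}
\Delta_\sigma(G)=\sup_{\|f\|_\cB\le1}\|(\cG-\cS)f\|_\infty=\sup_{w,b}\frac{\|(\cG-\cS)\sigma_{w,b}\|_\infty}{\|w\|_1+|b|+1}.
\end{equation}
Moreover, the plane waves $e_w(x)=e^{\ii w\cdot x}$ satisfy
\begin{equation}\label{eq:wave}
\|(\cG-\cS)e_w\|_\infty\le(2\|w\|_1+1)^2\Delta(G).
\end{equation}
\end{lemma}

\begin{proof}
Permutations preserve $\|w\|_1$, so $\cG$ maps the unit ball of $\cB$ onto that of $\cB^G$. Together with $\cS\cG=\cS$, this gives the first equality. In the second, ``$\ge$'' follows from $\|\sigma_{w,b}\|_\cB\le\|w\|_1+|b|+1$. For ``$\le$'', integrate against a representing measure and apply the Cauchy--Schwarz inequality.

Let $R=\|w\|_1$. For $|t|\le R$, Taylor's formula reads
\[
e^{\ii t}=e^{-\ii R}+\ii e^{-\ii R}\ReLU(t+R)-\int_{-R}^Re^{\ii b}\ReLU(t-b)\,db.
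\]
Put $t=w\cdot x$. The operator $\cG-\cS$ annihilates the constant. The neurons have total coefficient mass $2R+1$ and biases of size at most $R$, so \eqref{eq:wave} follows from \eqref{eq:neuron}.
\end{proof}

We will control the defect through the following quantity. For a function $f$ on $[d]$, write $\bar f=\E_if(i)$.

\begin{definition}[Mixing error]
For $k\ge1$, let
\[
\kappa_k(G)=\sup\Bigl|\E_{g\in G}\prod_{j=1}^\ell f_j(gi_j)-\prod_{j=1}^\ell\bar f_j\Bigr|,
\]
where the supremum is over $1\le\ell\le k$, distinct $i_1,\dots,i_\ell\in[d]$, and $f_1,\dots,f_\ell:[d]\to[-1,1]$.
\end{definition}

Splitting the average into cosets, and noting that $f_j\circ g$ has the same mean as $f_j$, gives
\begin{equation}\label{eq:mono}
\kappa_k(G)\le\kappa_k(H)\qquad\text{whenever }H\le G.
\end{equation}
The next two subsections bound the mixing error of $\PSL_n(q)$. We then return to Barron functions.

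\subsection{Uniformity of homogeneous functions}

The key step is a bound on Gowers norms, whose definition we recall.

\begin{definition}[Gowers norms and dual functions \cite{gowers,gt}]
Let $W$ be a finite abelian group and $s\ge1$. For $a:W\to\mathbb C$, set
\[
\|a\|_{U^s}^{2^s}=\E_{x\in W,\,h\in W^s}\prod_{\omega\in\{0,1\}^s}\mathcal C^{|\omega|}a(x+\omega\cdot h),
\]
where $\mathcal C$ is complex conjugation, $|\omega|=\sum_j\omega_j$ and $\omega\cdot h=\sum_j\omega_jh_j$. Let $\cD_s(W)$ be the convex hull of the functions
\begin{equation}\label{eq:dual}
\Psi(x)=\E_{h\in W^s}\prod_{\omega\ne0}f_\omega(x+\omega\cdot h),\qquad f_\omega:W\to[-1,1].
\end{equation}
\end{definition}

The elements of $\cD_s(W)$ take values in $[-1,1]$ and include all constants in that interval. We use two standard consequences of $s$ applications of the Cauchy--Schwarz inequality \cite[Chapter 11]{tv}. The first is
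\begin{equation}\label{eq:gcs}
\Bigl|\E_{x,h}\prod_\omega\mathcal C^{|\omega|}a_\omega(x+\omega\cdot h)\Bigr|\le\prod_\omega\|a_\omega\|_{U^s}.
\end{equation}
The second states that if $|b_j|\le1$ and $b_j(y)$ does not depend on $y_j$, then for every $x\in W$,
\begin{equation}\label{eq:box}
\Bigl|\E_{y\in W^s}\,a(x+y_1+\dots+y_s)\prod_{j=1}^sb_j(y)\Bigr|\le\|a\|_{U^s}.
\end{equation}

We need two lemmas. The product rule in the first goes back to Green and Tao \cite[Section 6]{gt}. Over prime fields, the second is a case of the estimates of Fouvry, Kowalski and Michel \cite{fkm}.

\begin{lemma}\label{lem:dual}
Let $\Psi,\Psi'\in\cD_s(W)$.
\begin{enumerate}[(i)]
\item $|\E_x\,a(x)\Psi(x)|\le\|a\|_{U^s}$ for every $a:W\to\mathbb C$.
\item $\Psi\Psi'\in\cD_s(W)$.
\item If $W$ is a vector space over $\F_q$ and $x,v\in W$, then $t\mapsto\Psi(x+tv)$ belongs to $\cD_s(\F_q)$.
\end{enumerate}
\end{lemma}

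\begin{proof}
By convexity we may assume that $\Psi,\Psi'$ have the form \eqref{eq:dual}, with functions $f_\omega,f'_\omega$. Part (i) follows from \eqref{eq:gcs}. For (ii), write the averaging variable of $\Psi'$ as $h+h'$:
\[
\Psi(x)\Psi'(x)=\E_{h'}\Bigl[\E_h\prod_{\omega\ne0}f_\omega(x+\omega\cdot h)\,f'_\omega(x+\omega\cdot h+\omega\cdot h')\Bigr].
\]
For each $h'$, the bracket has the form \eqref{eq:dual}. For (iii), replace $h_j$ by $h_j+u_jv$ and average over $u\in\F_q^s$:
\[
\Psi(x+tv)=\E_h\Bigl[\E_{u\in\F_q^s}\prod_{\omega\ne0}f_\omega\bigl(x+\omega\cdot h+(t+\omega\cdot u)v\bigr)\Bigr].
\]
For each $h$, the bracket has the form \eqref{eq:dual} as a function of $t$.
\end{proof}

Fix a nontrivial additive character $\psi$ of $\F_q$.

\begin{lemma}\label{lem:weil}
For $c\in\F_q^\times$, let $r_c(t)=\psi(c/t)$ for $t\ne0$ and $r_c(0)=0$. With $J=2^s$,
\[
\|r_c\|_{U^s}\le3q^{-1/(2J)}.
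\]
\end{lemma}

\begin{proof}
We use Weil's bound in the following form, valid in every characteristic \cite{mm}. If $R(t)=\sum_{j=1}^Jc_j/(t-p_j)$ with distinct $p_j\in\F_q$ and all $c_j\in\F_q^\times$, then
\[
\Bigl|\sum_{t\in\F_q\setminus\{p_1,\dots,p_J\}}\psi(R(t))\Bigr|\le(2J-2)\sqrt q+1.
\]
The $J$ values $\omega\cdot h$ are distinct for all but a fraction $J^2/(2q)$ of the $h\in\F_q^s$. For these $h$, apply the bound to $R(t)=\sum_\omega(-1)^{|\omega|}c/(t+\omega\cdot h)$. We obtain
\[
\|r_c\|_{U^s}^J\le \frac{J^2}{2q}+\frac{2J}{\sqrt q}\le3^Jq^{-1/2}.\qedhere
\]
\end{proof}

Call a function $F$ on $V=\F_q^n$ \emph{homogeneous} if $F(tx)=F(x)$ for all $t\in\F_q^\times$. These are the lifts of arbitrary functions on projective space, so they need not have any algebraic description.

\begin{proposition}\label{prop:unif}
If $F:V\to[-1,1]$ is homogeneous and has mean zero, then for every $s\ge1$,
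\[
\|F\|_{U^s}\le3q^{-1/(2\cdot8^s)}.
\]
\end{proposition}

\begin{proof}
We pass from $U^s$ down to $U^1$, in the spirit of Peluse's degree lowering \cite{peluse}. Let $J=2^s$.

\emph{Step 1: reduction to a dual function.} Put
\[
\Psi(x)=\E_{h\in V^s}\prod_{\omega\ne0}F(x+\omega\cdot h),\qquad\Phi=\tfrac12(\Psi-\E\Psi).
\]
The substitution $h\mapsto th$ shows that $\Psi$ is homogeneous. Thus $\Phi$ is a homogeneous element of $\cD_s(V)$ with mean zero. Using $\E F=0$ and then Lemma~\ref{lem:dual}(i), we get
\begin{equation}\label{eq:step1}
\|F\|_{U^s}^J=\E[F\Psi]=2\E[F\Phi]\le2\bigl(\E\Phi^2\bigr)^{1/2}\le2\|\Phi\|_{U^s}^{1/2}.
\end{equation}

\emph{Step 2: products of translates of $\Phi$ have small Fourier coefficients.} Fix any $v_1,\dots,v_N\in V$ and let $P(x)=\prod_l\Phi(x+v_l)$. Write $\widehat P(\xi)=\E_xP(x)\psi(-\xi\cdot x)$. We claim that
\begin{equation}\label{eq:step2}
|\widehat P(\xi)|\le\beta:=7q^{-1/(2J)}\qquad\text{for all }\xi\ne0.
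\end{equation}
For $t\ne0$, substitute $x\mapsto x/t$ and use $\Phi(x/t+v_l)=\Phi(x+tv_l)$. Averaging over $t$ gives
\[
\widehat P(\xi)=\E_{x\in V}\,\E_{t\in\F_q^\times}\,\psi\Bigl(-\frac{\xi\cdot x}{t}\Bigr)\prod_l\Phi(x+tv_l).
\]
For fixed $x$, the product over $l$ lies in $\cD_s(\F_q)$ as a function of $t$, by Lemma~\ref{lem:dual}(ii) and (iii). If $\xi\cdot x\ne0$, Lemmas~\ref{lem:dual}(i) and~\ref{lem:weil} bound the modulus of the inner average by
\[
\frac q{q-1}\,\|r_{-\xi\cdot x}\|_{U^s}\le6q^{-1/(2J)}.
\]
The remaining $x$ form a fraction $1/q$ of $V$. This proves \eqref{eq:step2}.

\emph{Step 3: lowering the order.} Let $u_j=\|\Phi\|_{U^j}^{2^j}$. For $j\ge1$ and $h\in V^{j-1}$, put $P_h(x)=\prod_{\omega\in\{0,1\}^{j-1}}\Phi(x+\omega\cdot h)$. Then
\[
u_j=\E_h|\widehat{P_h}(0)|^2,\qquad u_{j+1}=\E_h\|P_h\|_{U^2}^4=\E_h\sum_\xi|\widehat{P_h}(\xi)|^4.
\]
Parseval's identity gives $\sum_\xi|\widehat{P_h}(\xi)|^2\le1$, so \eqref{eq:step2} yields $u_{j+1}\le u_j+\beta^2$. Since $u_1=(\E\Phi)^2=0$, we conclude that $u_s\le s\beta^2=49s\,q^{-1/J}$. Substituting in \eqref{eq:step1},
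\[
\|F\|_{U^s}\le2^{1/J}(49s)^{1/(2J^2)}q^{-1/(2J^3)}\le3q^{-1/(2\cdot8^s)}.\qedhere
\]
\end{proof}

\begin{remark}
A related statement in ergodic theory is Jenvey's theorem \cite{jenvey}: an ergodic stationary process on $\mathbb Z$ whose law is invariant under dilations of the index is i.i.d. Proposition~\ref{prop:unif} can be viewed as a quantitative analogue over finite fields.
\end{remark}

\subsection{Mixing error}

In the rest of this section, $n\ge2$, $q$ is a prime power, and $d=(q^n-1)/(q-1)$ whenever $\PSL_n(q)$ appears. We then identify $[d]$ with the set of one-dimensional subspaces $[v]$ of $V=\F_q^n$.

\begin{theorem}\label{thm:mix}
If $\PSL_n(q)\le G\le S_d$, then for every $k\ge1$,
\[
\kappa_k(G)\le14\,k^3\,q^{-64^{-k}}.
\]
\end{theorem}

\begin{proof}
Define $\kappa_k^0$ like $\kappa_k$, with the additional constraint $\bar f_1=0$. The telescoping identity
\[
\prod_jf_j(gi_j)-\prod_j\bar f_j=\sum_j\Bigl(\prod_{l<j}\bar f_l\Bigr)\bigl(f_j(gi_j)-\bar f_j\bigr)\prod_{l>j}f_l(gi_l)
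\]
shows that $\kappa_k\le2k\kappa^0_k$. Let $K=\PGL_n(q)$ and $H=\PSL_n(q)$. By \eqref{eq:mono}, it suffices to prove
\begin{equation}\label{eq:goal}
\kappa_k^0(H)\le7k^2q^{-64^{-k}}.
\end{equation}
Fix distinct points $i_j=[v_j]$ and functions $f_j$, $1\le j\le\ell\le k$, with $\bar f_1=0$. Set $\Pi(g)=\prod_jf_j(gi_j)$. Both groups are transitive, so we may assume $\ell\ge2$.

\emph{(i) The group $K$.} Define $F_j(v)=f_j([v])$ for $v\ne0$ and $F_j(0)=0$. Then $F_1$ is homogeneous with mean zero. Consider
\[
\Lambda=\E_{A\in\F_q^{n\times n}}\prod_{j=1}^\ell F_j(Av_j).
\]
For $j\ge2$, the vectors $v_1,v_j$ are linearly independent, so there is a linear functional $\lambda_j$ with $\lambda_j(v_1)=1$ and $\lambda_j(v_j)=0$. Replace $A$ by the map $v\mapsto Av+\sum_{j\ge2}\lambda_j(v)y_j$ and average over $y_2,\dots,y_\ell\in V$. This does not change $\Lambda$. The first factor becomes $F_1(Av_1+y_2+\dots+y_\ell)$, and the $j$th factor does not depend on $y_j$. By \eqref{eq:box} and Proposition~\ref{prop:unif},
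\[
|\Lambda|\le\|F_1\|_{U^{\ell-1}}\le3q^{-4\cdot8^{-k}}.
\]
A uniform matrix is singular with probability at most $\sum_{j\ge1}q^{-j}\le2/q$. Conditioning on invertibility turns $\Lambda$ into $\E_{g\in K}\Pi(g)$ and changes it by at most $4/q$. Hence
\begin{equation}\label{eq:pgl}
\kappa_k^0(K)\le7q^{-4\cdot8^{-k}}\qquad\text{for all }k\ge1.
\end{equation}

\emph{(ii) The group $H$.} If $k<n$, the $v_j$ span a proper subspace, on which every invertible matrix agrees with one of determinant one. The tuple $(i_1,\dots,i_\ell)$ then has the same orbit under $H$ as under $K$, and \eqref{eq:goal} follows from \eqref{eq:pgl}.

If $k\ge n$, then $[K:H]=\gcd(n,q-1)\le k$. The function $g\mapsto\E_{h\in H}\Pi(gh)$ is constant on $H$, so
\[
\bigl(\E_{h\in H}\Pi(h)\bigr)^2\le k\,\E_{g\in K}\bigl(\E_{h\in H}\Pi(gh)\bigr)^2=k\,\E_{h,h'\in H}\,\E_{g\in K}\Pi(gh)\Pi(gh').
\]
The inner average is at most $\kappa^0_{2k}(K)$ when the $2\ell$ points $hi_j,h'i_j$ are distinct. By transitivity, this fails with probability at most $k^2/d\le k^2/q$. Therefore
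\[
\kappa_k^0(H)^2\le k\Bigl(7q^{-4\cdot64^{-k}}+\frac{k^2}q\Bigr)\le8k^3q^{-4\cdot64^{-k}},
\]
which implies \eqref{eq:goal}.
\end{proof}

In probabilistic language, Theorem~\ref{thm:mix} says that projective invariance is enough for the conclusion of de Finetti's theorem.

\begin{corollary}\label{cor:df}
Let $X=(X_i)_{i\in[d]}$ be random variables with values in a finite set, whose joint law is $\PSL_n(q)$-invariant. Let $\nu_X$ be their empirical distribution. For all distinct $i_1,\dots,i_k$ and all values $a_1,\dots,a_k$,
\[
\Bigl|\mathbb P(X_{i_1}=a_1,\dots,X_{i_k}=a_k)-\E\prod_{j=1}^k\nu_X(a_j)\Bigr|\le14k^3q^{-64^{-k}}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:mix} to $f_j(i)=\mathbf 1\{X_i=a_j\}$ for each realization of $X$. Then take expectations and use the invariance of the law.
\end{proof}

\subsection{Approximation error}

We now estimate how well an invariant Barron function is approximated by its symmetrization. The next proposition shows that mixing is exactly the property required.

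\begin{proposition}\label{prop:transfer}
For every $d$, every $G\le S_d$ and every $k\ge1$,
\[
\Delta_\sigma(G)\le L_\sigma\Bigl(\frac4k+12\cdot3^k\kappa_k(G)\Bigr),\qquad\kappa_k(G)\le C_k\Delta(G)+\frac{k^2}d,
\]
where $C_k$ depends only on $k$. In particular, along a sequence of groups with $d\to\infty$, we have $\Delta(G)\to0$ if and only if $\kappa_k(G)\to0$ for every $k$.
\end{proposition}

\begin{proof}
For a polynomial $p$, let $|p|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Consider a monomial $\prod_jx_{i_j}^{\alpha_j}$ of degree at most $k$, with distinct $i_j$. Its $G$-average at $x$ is $\E_g\prod_jf_j(gi_j)$, where $f_j(i)=x_i^{\alpha_j}$. By \eqref{eq:mono}, both this and its $S_d$-average are within $\kappa_k(G)$ of $\prod_j\bar f_j$. Hence
\begin{equation}\label{eq:poly}
\|(\cG-\cS)p\|_\infty\le2\kappa_k(G)\,|p|_1\qquad\text{if }\deg p\le k.
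\end{equation}

Fix $w\ne0$ and $b$, and put $L=L_\sigma\|w\|_1$. The function $\varphi(t)=\sigma(\|w\|_1t+b)-\sigma(b)$ is $L$-Lipschitz and bounded by $L$ on $[-1,1]$. Jackson's theorem \cite[Chapter 4]{cheney} provides a polynomial $P$ of degree at most $k$ with
\[
\sup_{[-1,1]}|\varphi-P|\le\frac{\pi L}{2(k+1)}.
\]
Thus $|P|\le2L$ on $[-1,1]$, and the Chebyshev coefficients of $P$ have size at most $4L$. The recurrence $T_{j+1}=2tT_j-T_{j-1}$ gives $|T_j|_1\le3^j$, so $|P|_1\le6\cdot3^kL$. The same bound holds for $p(x)=P(w\cdot x/\|w\|_1)$. By \eqref{eq:poly},
\[
\|(\cG-\cS)\sigma_{w,b}\|_\infty\le\frac{4L}k+12\cdot3^kL\,\kappa_k(G).
\]
Lemma~\ref{lem:neuron} now gives the first inequality.

For the second, multilinearity lets us assume that the $f_j$ take values $\pm1$. Encode $(f_1(i),\dots,f_\ell(i))$ as an integer $m_i\in[0,2^\ell)$ and set $x_i=2^{-\ell}m_i$. Discrete Fourier inversion gives $f_j(i)=\phi_j(x_i)$, where $\phi_j(t)=\sum_{0\le a<2^\ell}c_{j,a}e^{2\pi\ii at}$ and $|c_{j,a}|\le1$. So $y\mapsto\prod_j\phi_j(y_{i_j})$ is a combination of at most $2^{k^2}$ plane waves with $\|w\|_1\le2\pi k2^k$ and coefficients of modulus at most one. By \eqref{eq:wave}, the averages of $\prod_jf_j(gi_j)$ over $G$ and over $S_d$ differ by at most $C_k\Delta(G)$. Finally, $\ell$ independent uniform indices fail to be distinct with probability at most $k^2/(2d)$. Hence the $S_d$-average is within $k^2/d$ of $\prod_j\bar f_j$.
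\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. If $n\ge2$, $q\ge16$, $\PSL_n(q)\le G\le S_d$, and $\sigma$ is Lipschitz, then
\[
\|\cG f-\cS f\|_\infty\le\frac{CL_\sigma}{\log\log q}\,\|f\|_\cB\qquad\text{for all }f\in\cB.
\]
That is, $\Delta_\sigma(G)\le CL_\sigma/\log\log q$. For $G=\PSL_2(q)$, we have $d=q+1$ and $|G|<d^3$.
\end{theorem}

\begin{proof}
Since $|\sigma_{w,b}-\sigma(b)|\le L_\sigma\|w\|_1$ on $\Omega$, we always have $\Delta_\sigma(G)\le2L_\sigma$. We may therefore assume that $q$ is large. Take $k=\lfloor\frac15\log\log q\rfloor$. As $\frac15\log64<\frac56$, we have $64^k\le(\log q)^{5/6}$. Theorem~\ref{thm:mix} gives
\[
3^k\kappa_k(G)\le14k^33^k\exp\bigl(-(\log q)^{1/6}\bigr)=O(1/\log\log q).
\]
Proposition~\ref{prop:transfer} and Lemma~\ref{lem:neuron} complete the proof.
\end{proof}

\begin{remark}[Point clouds]
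Suppose that $x\in[-1,1]^{d\times r}$ and that permutations act on the rows. A monomial of degree at most $k$ in the entries is still a product of functions of at most $k$ distinct rows, each bounded by one. So \eqref{eq:poly} is unchanged, and Theorem~\ref{thm:main} holds with the same constant for every $r$.
\end{remark}

\subsection{Generalization error}

We apply Theorem~\ref{thm:main} to the regression problem of \cite{yz}. Let $\sigma$ be ReLU or any other activation admitted there, and let $f_*$ be $G$-invariant with $B=\|f_*\|_{\cB_\Gamma}<\infty$. We observe $M$ independent samples of $(x,y)$, where $x$ has an arbitrary law $\mu$ on $\Omega$ and $y=f_*(x)+\varepsilon$, with $|\varepsilon|<1$ and $\E[\varepsilon\mid x]=0$. The networks and their parameter norms are
\[
f_m^G(\cdot\,;\Theta)=\frac1m\sum_{j=1}^ma_j\,\cG\sigma_{w_j,b_j},\qquad\|\Theta\|_\cP^2=\frac1m\sum_{j=1}^ma_j^2(\|w_j\|_1+|b_j|+1)^2.
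\]
Note that $\|f_m^G(\cdot\,;\Theta)\|_\cB\le\|\Theta\|_\cP$. Let $\mathcal L$ and $\hat{\mathcal L}$ be the population and empirical squared losses. We use two results from \cite[Sections 2.2 and 2.4]{yz}.
\begin{enumerate}[(a)]
\item There is $\Theta_*$ with $\|\Theta_*\|_\cP\le\sqrt2B$ and
\[
\|f_m^G(\cdot\,;\Theta_*)-f_*\|_{L^2(\mu)}^2\le\frac{3(L_\sigma+|\sigma(0)|)^2\delta_{G,\Gamma,\sigma}B^2}m,
\]
where $\delta_{G,\Gamma,\sigma}\le1$ is the factor defined there.
\item For a constant $C_\sigma$ depending only on $\sigma$ and $B$, with probability at least $1-\eta$,
\[
\sup_{\|\Theta\|_\cP\le Q}|\mathcal L(\Theta)-\hat{\mathcal L}(\Theta)|\le C_\sigma(Q+1)^2\,\frac{\sqrt{\log(2d+2)}+\sqrt{2\log(2/\eta)}}{\sqrt M}.
\]
\end{enumerate}

\begin{corollary}\label{cor:gen}
Let $G$ be as in Theorem~\ref{thm:main} and let $Q\ge\sqrt2B$. Suppose that $\hat f=f^G_m(\cdot\,;\hat\Theta)$ minimizes $\hat{\mathcal L}$ over $\|\Theta\|_\cP\le Q$ to within $M^{-1/2}$. With probability at least $1-\eta$,
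\[
\int_\Omega\max_{\tau\in S_d}|\hat f(\tau x)-f_*(\tau x)|^2\,d\mu(x)\le C'\Bigl(\frac{\delta_{G,\Gamma,\sigma}}m+\sqrt{\frac{\log(2d/\eta)}M}+\frac1{(\log\log q)^2}\Bigr),
\]
where $C'$ depends only on $\sigma$, $B$ and $Q$.
\end{corollary}

\begin{proof}
We have $\mathcal L(\Theta)=\|f_m^G(\cdot\,;\Theta)-f_*\|^2_{L^2(\mu)}+\E\varepsilon^2$ and
\[
\mathcal L(\hat\Theta)\le\mathcal L(\Theta_*)+2\sup_{\|\Theta\|_\cP\le Q}|\mathcal L(\Theta)-\hat{\mathcal L}(\Theta)|+M^{-1/2}.
\]
So (a) and (b) bound $\|\hat f-f_*\|_{L^2(\mu)}^2$ by the first two terms. Applying \eqref{eq:shuffle} to $\hat f$ and to $f_*$ gives
\[
\max_{\tau\in S_d}|\hat f(\tau x)-f_*(\tau x)|\le|\hat f(x)-f_*(x)|+2(Q+B)\Delta_\sigma(G).
\]
Square, integrate and apply Theorem~\ref{thm:main}.
\end{proof}

For $G=\PSL_2(q)$, the corollary has two features worth noting.
\begin{itemize}
\item \textbf{Cost.} Each averaged neuron has fewer than $d^3$ terms, and the approximation and estimation terms are those supplied by \cite{yz}.
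\item \textbf{Arbitrary reordering.} The law $\mu$ may be supported on sorted vectors, and the permutation at test time may be chosen after seeing both $x$ and $\hat f$. The bound thus covers all $d!$ orderings, although the architecture identifies each input with fewer than $d^3$ of them.
\end{itemize}

\section{Discussion on $\Delta(G)$}

In this section we take $\sigma=\ReLU$ and examine when the defect is small and when it is not.

\subsection{Groups without hidden symmetry}

\begin{proposition}\label{prop:obs}
Let $d\ge34$ and $G\le S_d$.
\begin{enumerate}[(i)]
\item If $G$ is intransitive or imprimitive, then $\Delta(G)\ge2/27$.
\item Suppose that $[d]$ is a subset of a finite abelian group $W$ with $|W|<\binom d2$, and that $G$ acts by restrictions of affine maps of $W$. Then $\Delta(G)\ge10^{-4}$. This applies to all subgroups of $\AGL_n(p)$ acting on $\F_p^n$.
\item If $G$ is solvable, then $\Delta(G)\ge10^{-4}$.
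\item If $n\ge3$ and $G\le\PGaL_n(q)$ acts on projective points, then $\Delta(G)\ge1/(32(q+1))$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use Lemma~\ref{lem:neuron} throughout.

(i) If $G$ is intransitive, let $x$ be the indicator of an orbit of size at most $d/2$, and let $i$ lie in that orbit. The neuron $\ReLU(x_i)$ has $G$-average $1$ and $S_d$-average at most $1/2$, so $\Delta(G)\ge1/4$.

If $G$ is transitive with $r\ge2$ blocks of size at least two, let $x$ be the indicator of a union of $\lfloor r/2\rfloor$ blocks. Its density $\alpha$ lies in $[1/3,1/2]$. For $i\ne j$ in one block, $\ReLU(x_i-x_j)$ has $G$-average $0$ and $S_d$-average at least $\alpha(1-\alpha)\ge2/9$. Hence $\Delta(G)\ge2/27$.

(ii) Two different pairs of points have the same sum, so there are four distinct points with $i_1+i_2=i_3+i_4$. Affine maps preserve this relation. The average of $|\E_{i\in[d]}\chi(i)|^2$ over the characters $\chi$ of $W$ is $1/d$. Choose $\chi$ for which it is at most $1/d$, and write $\chi(i)=e^{2\pi\ii x_i}$ with $x_i\in[0,1)$. At this $x$, the plane wave
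\[
\exp\bigl(2\pi\ii(x_{i_1}+x_{i_2}-x_{i_3}-x_{i_4})\bigr)
\]
has $G$-average $1$. Comparing with four independent indices shows that its $S_d$-average has modulus at most $d^{-2}+12/d\le1/2$. By \eqref{eq:wave}, $\Delta(G)\ge\frac12(16\pi+1)^{-2}>10^{-4}$.

(iii) A primitive solvable group is a subgroup of some $\AGL_n(p)$ with $d=p^n$ \cite{cameron}. So (i) or (ii) applies.

(iv) Let $x$ be the indicator of the complement of a hyperplane, and let $I$ be a projective line. Every line meets the hyperplane, so $\ReLU(\sum_{i\in I}x_i-q)$ has $G$-average $0$. Its $S_d$-average is the probability that $q+1$ points drawn without replacement all miss the hyperplane. The hyperplane has $d'=(d-1)/q\ge q+1$ points, so each draw hits it with conditional probability at most
\[
\frac{d'}{d-q}\le\frac{q+1}{q^2+1}.
\]
This equals $3/5$ for $q=2$ and is at most $1/(q-1)$ for $q\ge3$. In both cases all draws miss with probability at least $1/16$. Finally, $\|w\|_1+|b|+1=2(q+1)$.
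\end{proof}

Part (iii) covers cyclic shifts, dihedral groups and translations of a periodic grid. Part (iv) shows that $q$ cannot be replaced by $d$ in Theorem~\ref{thm:main}. Some restriction on the dimension is also unavoidable. For a set of $d$ of density one, the only primitive groups are $A_d$ and $S_d$ \cite{cnt}, and part (i) then applies to every other subgroup.

\subsection{Alternating and triply transitive groups}

We use two consequences of the classification of finite simple groups, valid for $d\ge34$; see \cite[Chapter 7]{cameron} and \cite{kantor}. First, a $3$-transitive group is $S_d$, $A_d$, $\AGL_n(2)$ with $d=2^n$, or a group between $\PSL_2(q)$ and $\PGaL_2(q)$ with $d=q+1$. Second, only $A_d$ and $S_d$ are transitive on $4$-element subsets. The classification is not used in Section~2.

\begin{theorem}\label{thm:class}
Let $d\ge34$, and let $G\ne S_d$ be a $3$-transitive subgroup of $S_d$. Then one of the following holds, with $C$ an absolute constant.
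\begin{enumerate}[(i)]
\item $G=A_d$, and $\dfrac1{40d^4}\,\dfrac{d^{d/2}}{d!}\le\Delta(G)\le2\,\dfrac{d^{d/2}}{d!}$.
\item $\PSL_2(d-1)\le G\le\PGaL_2(d-1)$, and $\dfrac3{d^4}\le\Delta(G)\le\dfrac C{\log\log d}$.
\item $G=\AGL_n(2)$, and $\Delta(G)\ge10^{-4}$.
\end{enumerate}
The lower bound in (ii) holds for every subgroup of $S_d$ that does not contain $A_d$.
\end{theorem}

\begin{proof}
(i) We use the relation between antisymmetrized plane waves and determinants. Abrahamsen and Lin \cite{al} used it to obtain factorial bounds in a Gaussian $L^2$ norm. For $G=A_d$,
\[
(\cG-\cS)f(x)=\frac1{d!}\sum_{\tau\in S_d}\operatorname{sgn}(\tau)f(\tau x),
\]
so $(\cG-\cS)e_{zw}(x)=D(z)/d!$, where $D(z)=\det(e^{\ii zw_jx_l})_{j,l}$.

For the upper bound, by homogeneity of ReLU it suffices to bound $(\cG-\cS)\sigma_{w,b}$ when $\|w\|_1=1$. Hadamard's inequality gives $|D(z)|\le d^{d/2}e^{|\operatorname{Im}z|}$ for $z\in\mathbb C$. Since $A_d$ is transitive, $\cG-\cS$ annihilates affine functions, so $D(0)=D'(0)=0$. The maximum principle applied to $D(z)/z^2$ gives $|D(z)|\le e\,d^{d/2}|z|^2$ for $|z|\le1$. From
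\[
\ReLU(t)=\frac t2+\frac1\pi\int_0^\infty\frac{1-\cos zt}{z^2}\,dz
\]
we obtain
\[
|(\cG-\cS)\sigma_{w,b}(x)|\le\frac1{\pi\,d!}\int_0^\infty\frac{|D(z)|}{z^2}\,dz\le\frac{e+1}\pi\,\frac{d^{d/2}}{d!}.
\]
For the lower bound, take $w_j=2\pi(j-1)$ and $x_l=(l-1)/d$. Then $D(1)$ is the determinant of the discrete Fourier matrix, which has modulus $d^{d/2}$. Apply \eqref{eq:wave}, noting that $(2\|w\|_1+1)^2\le40d^4$.

(ii) The upper bound is Theorem~\ref{thm:main}. If $G$ does not contain $A_d$, choose $4$-element sets $I,I'$ in different orbits and let $x$ be the indicator of $I$. The neuron $\ReLU(\sum_{i\in I'}x_i-3)$ has $G$-average $0$ and $S_d$-average $\binom d4^{-1}$. Hence $\Delta(G)\ge\frac18\binom d4^{-1}\ge3d^{-4}$.

(iii) This is Proposition~\ref{prop:obs}(ii).
\end{proof}

In particular, the defect is not governed by the order of the group. The group $\AGL_n(2)$ has order $d^{\Theta(\log d)}$ and no hidden symmetry, whereas $\PSL_2(q)$ has order less than $d^3$.

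\subsection{Max pooling and graph inputs}

Two examples show that Theorem~\ref{thm:main} depends on both the Barron structure and the action on coordinates. In both, $G=\PSL_2(q)$.

First, replace the average over $G$ by a maximum. Take $z\in\{\pm1\}^d$ with $|\sum_iz_i|\le1$, and let $f(x)=\max_{g\in G}d^{-1}z\cdot gx$. This function is $G$-invariant and $1$-Lipschitz for $\|\cdot\|_\infty$, and $f(z)=1$. For uniform $\tau\in S_d$, each variable $d^{-1}z\cdot g\tau z$ has mean at most $d^{-2}$. By Hoeffding's bound for sampling without replacement \cite{hoeffding}, it is subgaussian with variance proxy $4/d$. Therefore
\[
\cS f(z)\le d^{-2}+\sqrt{8\log|G|/d}\longrightarrow0.
\]
So a single max-pooled linear unit detects the difference between $G$ and $S_d$, which average-pooled networks of bounded norm and arbitrary width do not.

Second, let permutations act simultaneously on the rows and columns of a symmetric matrix. Take $q\equiv1\pmod4$, let $\chi$ be the quadratic character of $\F_q$, and choose representatives $v_i\in\F_q^2$ of the projective points. The Paley conference matrix $X_{ij}=\chi(\det(v_i,v_j))$ satisfies $X^2=qI$. The monomial $p=X_{12}X_{23}X_{34}X_{41}$ is a fixed combination of fourth powers of linear forms, so its Barron norm is $O(1)$. Each representative occurs in it twice, so $p$ is constant on the $G$-orbit of $X$ and $|\cG p(X)|=1$. On the other hand, $\operatorname{tr}X^4=dq^2$, and only $O(d^3)$ quadruples have a repeated index. Hence $\cS p(X)=O(1/d)$, and $G$ cannot replace $S_d$ on graphs.

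In summary, a subgroup can replace $S_d$ in the Barron model exactly when it is mixing of every order, and the projective groups over large fields achieve this with polynomially many elements. Two questions remain open. One is the true order of $\Delta(\PSL_2(q))$, which we have only located between $d^{-4}$ and $1/\log\log d$. The other is whether the exponent $3$ in the group order can be lowered. The doubly transitive unitary, Suzuki and Ree groups, of orders about $d^{8/3}$, $d^{5/2}$ and $d^{7/3}$, are natural candidates, but our argument does not cover them.

\end{document}
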